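# Optimal Error Exponent and Simulation Budget Allocation for Rank-Based Reproduction from the Top $m$ Normal Designs with Known Separation

Claude

*Autonomous unpublished manuscript*

We study how accurately a fixed simulation budget can imitate the reproduction step of a genetic algorithm. In this step the best $m$ of $k$ designs are drawn with positive, strictly decreasing probabilities, and the others are never drawn. The error is the total variation distance from the noise-free law of the parents. We assume independent normal outputs with known variances, a static allocation, $2\le m<k$, and known lower bounds on the gaps between means. Under these assumptions we determine the optimal worst-case error exponent. Relative to the false ranking rate, comparisons inside the top $m$ gain the factor $\pi^2/4$, while comparisons across the cutoff gain $4\pi^2/(\pi+2)^2$. Because the factors differ, the optimal allocation differs in general from the optimal allocation for ranking. We obtain it from a convex program.

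## 1. Introduction

Simulation replications are costly, and the way they are divided among competing designs governs the reliability of the final decision. The optimal computing budget allocation framework [1] treats this division as an optimization problem, and large deviation theory turns it into the maximization of an error exponent [2]. The approach has been extended to subset selection [3], complete ranking [4], and ranking the top $m$ designs [5]. Recent work examines whether sequential procedures can attain such exponents [6–8]. In all these studies, an error is the event that a reported answer is wrong.

One motivation given by Xiao and Lee [5] is the genetic algorithm, in which a design reproduces with a probability determined by its rank. Such an algorithm does not have to report a ranking. It only needs parents with the correct distribution. This suggests a question: is the false ranking rate of [5] the best rate at which that distribution can be reproduced, and is the allocation of [5] the right one for this purpose?

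The closest earlier work is by Branke and Schmidt [9]. They observed that noise can take the place of the deliberate randomness in stochastic tournament selection, and they adjusted the selection operator accordingly. The effect of noise on selection pressure is analyzed in [10], and rank weights are averaged over ranking noise in [11]. Related corrections include the penalty method for noisy Metropolis steps [12] and Bernoulli factories [13], which use a random number of samples. We know of no earlier determination of the optimal fixed-budget exponent for rank-based reproduction. On the analytic side, we use the classical logarithmic integral [14] and the duality between observation and control [15]. Eremenko and Yuditskii [16] solved a related approximation problem for the sign function, with entire functions of exponential type in place of Gaussian averages of probabilities.

For normal outputs with known variances and known separation, we show that the answer to both questions is no. Ranking mistakes inside the top $m$ can be made to cancel in distribution. Drawing a design from outside the top $m$ cannot be offset, since no probability is negative. The optimal rule therefore treats the two kinds of comparisons differently, and each kind has its own sharp constant.

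Section 2 formulates the problem. Section 3 derives the optimal rate, and Section 4 derives the allocation. Section 5 explains why the assumptions on separation and on $m$ are needed. Section 6 gives an example, and Section 7 concludes.

## 2. Problem Formulation

There are $k$ designs with means $\mu=(\mu_1,\dots,\mu_k)$, and smaller means are better. Let $\tau(\mu)=(\tau_1,\dots,\tau_m)$ list the best $m$ designs in order, and let $A(\mu)$ be the set of these designs. An allocation $\alpha$ has positive entries summing to one and gives $\alpha_in$ replications to design $i$. We treat $\alpha_in$ as an integer, since rounding changes the logarithms of the bounds below by only $O(1)$.

*Assumption 1.* All replications are independent, and those of design $i$ follow $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$ known.

Put

$$w_{ij}=\frac{\sigma_i^2}{\alpha_i}+\frac{\sigma_j^2}{\alpha_j},\qquad G_{ij}(\alpha,\mu)=\frac{(\mu_i-\mu_j)^2}{2w_{ij}}.$$

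By [5, Theorem 3], the probability that the sample means rank the top $m$ falsely decays at the rate

$$G(\alpha,\mu)=\min\Big\{\min_{r<m}G_{\tau_r\tau_{r+1}},\ \min_{j\notin A(\mu)}G_{\tau_mj}\Big\}.\tag{1}$$

*Assumption 2.* We have $2\le m\le k-1$. The weights $p_1>\dots>p_m>0$ sum to one, and $p_r=0$ for $r>m$. Without noise, a pool of $M\ge1$ parents is drawn independently, each parent being the design of rank $r$ with probability $p_r$.

Denote the law of this pool on $\{1,\dots,k\}^M$ by $P_\tau$. A *rule* maps the simulation output to a distribution from which the pool is drawn. By sufficiency, we may assume that it uses only the sample means. Its *reproduction error* $b_n(\mu)$ is the total variation distance between $P_{\tau(\mu)}$ and the unconditional law of the pool it produces.

*Assumption 3.* Symmetric positive constants $\delta_{ij}$ and $\delta'_{ij}$ are known, and $\mu$ lies in the set $\Theta$ defined by

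$$|\mu_i-\mu_j|\ge\delta_{ij}\ \ \text{for distinct } i,j\in A(\mu),\qquad \mu_j-\mu_i\ge\delta'_{ij}\ \ \text{for } i\in A(\mu),\ j\notin A(\mu).\tag{2}$$

The separation assumption of [5] implies (2) with all constants equal to a single $\delta$. The quantity of interest is

$$B_n(\alpha)=\inf_{\text{rules}}\ \sup_{\mu\in\Theta}b_n(\mu).$$

The usual *ranking rule* draws from $P_{\hat\tau}$, where $\hat\tau$ is the sample ranking. Its worst-case error decays at the rate

$$z_0(\alpha)=\min_{i\ne j}\frac{\min\{\delta_{ij}^2,\delta_{ij}'^2\}}{2w_{ij}}.\tag{3}$$

A union bound shows that the rate is at least (3). Equality follows by placing one pair at its least permitted distance and moving all other designs far away.

## 3. Rate Function of the Reproduction Error

Define

$$\lambda_1=\frac{\pi^2}{4}\approx2.467,\qquad \lambda_2=\frac{4\pi^2}{(\pi+2)^2}\approx1.493.$$

**Theorem 4.** *Under Assumptions 1–3, for every fixed allocation $\alpha$,*

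$$\ln B_n(\alpha)=-n\,z(\alpha)+O(\sqrt n\ln n),\qquad z(\alpha)=\min_{i\ne j}\frac{\min\{\lambda_1\delta_{ij}^2,\ \lambda_2\delta_{ij}'^2\}}{2w_{ij}}.\tag{4}$$

*The implied constant may depend on all parameters other than $n$.*

In particular, a single separation constant gives $z(\alpha)=\lambda_2z_0(\alpha)$ for every $k$, $m$, $M$, and $\alpha$.

We first fix notation. Let $\gamma$ be the standard normal density in the relevant dimension, $\Phi$ the standard normal distribution function, and $Z$ a standard normal vector. Dividing each sample mean by its standard deviation gives

$$Y=\theta+Z,\qquad \theta_i=\sqrt{\alpha_in}\,\mu_i/\sigma_i.$$

We identify $\mu$ with $\theta$. The standardized lead of design $i$ over design $j$ is

$$u_{ij}(\theta)=\frac{\mu_j-\mu_i}{\sqrt{w_{ij}/n}}.$$

This is a linear function of $\theta$ with a unit gradient. The gradients for disjoint pairs are orthogonal, and those of $u_{ij}$ and $u_{jl}$ have a negative inner product.

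We write $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$ and use two standard facts. The first is the Poisson inequality [14]. If $F$ is bounded and analytic in the upper or lower half-plane and continuous up to the real line, then, with the corresponding sign,

$$\ln|F(\omega\pm\mathrm i)|\le\frac1\pi\int\frac{\ln|F(t)|}{1+(t-\omega)^2}\,dt.\tag{5}$$

The second follows from the Neyman–Pearson lemma. For measurable $\varphi$ with values in $[0,1]$,

$$E\varphi(\theta+Z)\le\Phi(-S)\quad\Longrightarrow\quad E\varphi(\theta'+Z)\le\Phi(|\theta'-\theta|-S).\tag{6}$$

### 3.1. Cancellation of Normal Tails

For $\rho,S>0$, put

$$\varepsilon=(1+S)\,e^{2S/\pi-\rho}.\tag{7}$$

**Lemma 5.** *Let $H\subset\mathbb R^k$ be a closed half-space. Let $\nu$ be a finitely supported signed measure whose atoms are at distance at least $\rho$ from $H$. Write $\|\nu\|$ for its total variation norm, and let $f=\nu*\gamma$. Then*

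$$\int_H|f|\le\varepsilon\big(\|f\|_1+e^{-S^2/2}\|\nu\|\big).$$

*Proof.* First let $k=1$ and $H=(-\infty,0]$. Denote the expression in parentheses by $Q$, and set $\Lambda(t)=\min\{t^2,S^2\}/2$.

The function $F(w)=e^{\mathrm i\rho w}\hat\nu(w)$ is bounded and analytic in the lower half-plane. On the real line,

$$|F(t)|\le\min\{\|f\|_1e^{t^2/2},\ \|\nu\|\}\le Qe^{\Lambda(t)}.$$

Since $\Lambda(t)-t^2/2$ is concave and $0\le\Lambda\le S^2/2$,

$$\Lambda(\omega+t)+\Lambda(\omega-t)-2\Lambda(\omega)\le\min\{t^2,S^2\}.$$

Hence (5) gives

$$\ln|F(\omega-\mathrm i)|\le\ln Q+\Lambda(\omega)+\frac1\pi\int_0^\infty\frac{\min\{t^2,S^2\}}{t^2}\,dt=\ln Q+\Lambda(\omega)+\frac{2S}\pi.$$

The Fourier transform of $e^{-x}f(x)$ is $\hat f(\omega-\mathrm i)$, and therefore it is bounded in modulus by

$$Q\,e^{2S/\pi-\rho+1/2}\,e^{\Lambda(\omega)-\omega^2/2}.$$

The last factor has integral at most $2S+\sqrt{2\pi}$. Fourier inversion now yields $|f(x)|\le\varepsilon Qe^x$. Integrating over $x\le0$ proves the claim.

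For general $k$, choose coordinates $(x,y')$ with $H=\{x\le0\}$. For each $y'$, we have $f(\cdot,y')=\nu_{y'}*\gamma$, where $\nu_{y'}$ is finitely supported in $[\rho,\infty)$ and $\int\|\nu_{y'}\|\,dy'\le\|\nu\|$. Apply the one-dimensional bound and integrate over $y'$. ∎

The next lemma shows that a small correction inside a family of polyhedra cancels the influence of everything outside them, including the corners.

**Lemma 6.** *Let $C_1,\dots,C_L\subset\mathbb R^k$ be disjoint sets, each the intersection of at most $q$ open half-spaces, and let $U$ be their union. Let $D_l$ be the set of points at distance at least $\rho$ from the complement of $C_l$. Let $g:\mathbb R^k\to[0,1]$ be measurable and equal to a constant $g_l$ on $C_l$. If $q\varepsilon\le1/4$, there is a measurable function $T$, vanishing outside $U$, such that $|T|\le2q\varepsilon$ and*

$$\big|E(g+T)(\theta+Z)-g_l\big|\le e^{-S^2/2}\qquad\text{for all } l \text{ and } \theta\in D_l.$$

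*Proof.* Consider measures $\nu=\sum_l\nu_l$ with $\nu_l$ finitely supported in $D_l$. Put $f_l=\nu_l*\gamma$ and $f=\sum_lf_l$, and define

$$I=\sum_l\|f_l\|_1,\qquad J=\sum_l\int_{C_l^c}|f_l|.$$

The complement of $C_l$ is a union of at most $q$ closed half-spaces. Lemma 5 therefore gives

$$J\le q\varepsilon\big(I+e^{-S^2/2}\|\nu\|\big).$$

Because the $C_l$ are disjoint, the triangle inequality gives $\int_U|f|\ge I-2J$. Combining these inequalities and using $q\varepsilon\le1/4$, we obtain

$$J\le2q\varepsilon\Big(\int_U|f|+e^{-S^2/2}\|\nu\|\Big).\tag{8}$$

The linear functional $\ell(\nu)=\sum_l\int(g_l-g)f_l$ satisfies $|\ell(\nu)|\le J$. Let $D=\bigcup_lD_l$, and regard $\ell$ as a functional of the pair

$$(f|_U,\ e^{-S^2/2}\nu)\in L^1(U)\oplus\ell^1(D),$$

where the space carries the sum norm. By (8), its norm is at most $2q\varepsilon$. The Hahn–Banach theorem supplies $T\in L^\infty(U)$ and $\xi\in\ell^\infty(D)$, both bounded by $2q\varepsilon$, with

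$$\ell(\nu)=\int_UTf+e^{-S^2/2}\int\xi\,d\nu.$$

Taking $\nu$ to be a unit mass at $\theta\in D_l$ completes the proof. ∎

### 3.2. A Rule That Attains the Rate

Set

$$S_0=\sqrt{2n\,z(\alpha)},\qquad R_1=\frac2\pi S_0,\qquad R_2=\Big(\frac12+\frac1\pi\Big)S_0.$$

By (2) and (4), every $\theta\in\Theta$ satisfies

$$|u_{ij}(\theta)|\ge R_1\ \ (i\ne j \text{ in } A(\theta)),\qquad u_{ij}(\theta)\ge R_2\ \ (i\in A(\theta),\ j\notin A(\theta)).\tag{9}$$

When the cutoff is unclear, the rule needs a design that it can safely draw. The following lemma provides one, and it is the step that uses $m\ge2$.

**Lemma 7.** *For every $y\in\mathbb R^k$, some design $c(y)$ belongs to $A(\theta)$ for all $\theta\in\Theta$ with $|\theta-y|<S_0$. The map $c$ can be chosen measurable.*

*Proof.* Call these instances *nearby*. Any two of them are at distance less than $2S_0$.

Suppose that two nearby top sets $A$ and $A'$ have $|A\setminus A'|\ge2$. Then two disjoint pairs are reversed across the cutoff. By (9), the two instances are at distance at least $2\sqrt2R_2>2S_0$, which is impossible. Thus distinct nearby top sets differ by one exchange.

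Now suppose that no design lies in all nearby top sets. Two of these sets have the form $K\cup\{a\}$ and $K\cup\{b\}$, with $a\ne b$ and $|K|=m-1\ge1$. Pick $c\in K$. Some nearby top set omits $c$. As it differs from each of the first two by one exchange, it contains $a$ and $b$.

We thus have nearby instances $\theta^a,\theta^b,\theta^c$ such that, among the designs $a,b,c$, exactly the one named in the superscript is outside the top set. Relabel the three designs so that $b$ has the largest value of $\sigma_i^2/\alpha_i$. Then $w_{ac}\le\min\{w_{ab},w_{bc}\}$.

If their order under $\theta^a$ is $c,b,a$, then (9) gives $u_{ca}(\theta^a)\ge R_1+R_2$. Since $u_{ca}(\theta^c)\le-R_2$,

$$|\theta^a-\theta^c|\ge R_1+2R_2=(1+4/\pi)S_0>2S_0,$$

which is impossible. The order under $\theta^a$ is therefore $b,c,a$. By symmetry, the order under $\theta^c$ is $b,a,c$.

Exchanging the names $a$ and $c$ if necessary, we may assume that the order under $\theta^b$ is $a,c,b$. Both $u_{bc}$ and $u_{ca}$ then take a value at least $R_1+R_2$ at $\theta^a-\theta^b$. The sum of their gradients has length at most $\sqrt2$, so

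$$|\theta^a-\theta^b|\ge\sqrt2(R_1+R_2)=\sqrt2\Big(\frac12+\frac3\pi\Big)S_0>2.05\,S_0.$$

This contradiction proves existence. For each design, the set of $y$ for which it is a valid choice is closed. Choosing the valid design with the smallest index gives measurability. ∎

*Proof of the upper bound in Theorem 4.* Let $d=R_2-R_1$, so that $R_2+d=S_0$. For an ordered list $\tau$ of $m$ designs with underlying set $A$, define the cell

$$C_\tau=\{y:\ u_{\tau_r\tau_{r+1}}(y)>0\ \ (r<m),\quad u_{ij}(y)>d\ \ (i\in A,\ j\notin A)\}.$$

The cells are disjoint, and each is defined by at most $q=k^2$ inequalities. By (9), every $\theta\in\Theta$ is at distance at least $\rho=R_1$ from the complement of its own cell. Take $S=S_0-2\ln S_0$. Then (7) gives $\varepsilon\le(1+S_0)S_0^{-4/\pi}\to0$.

Define a preliminary rule $\varphi^0$ as follows. On $C_\tau$ it equals $P_\tau$. Outside all cells it selects $M$ copies of $c(y)$. Write $\varphi^0_o(y)$ for the probability it gives to a pool $o$.

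For each $m$-element set $A$, fix a reference pool $o_A\in A^M$. For every other $o\in A^M$, apply Lemma 6 to $g=\varphi_o^0$ and the cells with underlying set $A$. Call the resulting correction $T_{A,o}$. Algorithm 1 defines the final rule $\varphi$.

> **Algorithm 1: Corrected reproduction rule.**
> 1. Simulate design $i$ for $\alpha_in$ replications, and form $Y$.
> 2. If $Y$ lies in no cell, return $M$ copies of $c(Y)$.
> 3. If $Y\in C_\tau$ with underlying set $A$, return each $o\in A^M\setminus\{o_A\}$ with probability $P_\tau(o)+T_{A,o}(Y)$. Return $o_A$ with the remaining probability.

For large $n$ we have $2q\varepsilon\,m^M\le p_m^M$, so all these probabilities are nonnegative.

Fix $\theta\in\Theta$ with top set $A$. Suppose that $y$ lies in a cell with underlying set $A'\ne A$, and choose $i\in A'\setminus A$ and $j\in A\setminus A'$. Then $u_{ij}(y)>d$ and $u_{ij}(\theta)\le-R_2$, so $|y-\theta|>S_0$.

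Together with Lemma 7, this shows that on the event $|Z|<S_0$ the rule draws only from $A^M$ and uses only the corrections attached to $A$. Hence the pools outside $A^M$ have total probability at most $P(|Z|\ge S_0)$. For $o\in A^M\setminus\{o_A\}$, Lemma 6 gives

$$|E\varphi_o(Y)-P_{\tau(\theta)}(o)|\le e^{-S^2/2}+P(|Z|\ge S_0).$$

The error at $o_A$ is at most the sum of the other errors. Finally, $P(|Z|\ge S_0)=O(S_0^ke^{-S_0^2/2})$, which is less than $e^{-S^2/2}$ for large $n$. Uniformly over $\Theta$, we conclude that

$$b_n\le(2m^M+1)e^{-S^2/2}=\exp\{-nz(\alpha)+O(\sqrt n\ln n)\}.\qquad∎$$

### 3.3. Optimality of the Rate

The converse rests on the following fact. A Gaussian average that is very close to a constant on a half-line stays close to it, in an averaged sense, for some distance beyond that half-line. Below, $C$ denotes absolute constants.

**Lemma 8.** *There is an even probability density $V$ with the following property. Let $h=\varphi*\gamma$ with $\varphi:\mathbb R\to[0,1]$ measurable, and let $p\in[0,1]$ and $S>0$. If $|h(x)-p|\le e^{-S^2/2}$ for all $x\ge R$, then for every $a\ge0$,*

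$$\Big|\int h(R-a+u)V(u)\,du-p\Big|\le C(1+S)^2e^{a-2S/\pi}.$$

*Proof.* The function $g(x)=h(R+x)-p$ is entire, and $|g(x+\mathrm iy)|\le e^{y^2/2}$. Put

$$W(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2,\qquad V=\frac{W\gamma}{\int W\gamma},\qquad \psi(x)=g(x)W(x+a).$$

Since $|W(x+\mathrm iy)|\le Ce^{|y|}/(1+x^2)$, shifting the contour gives $|\hat\psi(t)|\le Ce^{y^2/2+y-y|t|}$ for all $y\ge0$. Thus

$$|\hat\psi(t)|\le Ce^{-(|t|-1)_+^2/2}.$$

The function $F(w)=\int_{-\infty}^0\psi(x)e^{-\mathrm iwx}dx$ is bounded and analytic in the upper half-plane. On the real line it differs from $\hat\psi$ by at most $Ce^{-S^2/2}$. Therefore

$$|F(t)|\le Ce^{-\Lambda_1(t)},\qquad \Lambda_1(t)=\tfrac12\min\{(|t|-1)_+,\,S\}^2.$$

Because $\Lambda_1$ is even and nondecreasing in $|t|$, its Poisson integral is smallest at $\omega=0$. There it is at least

$$\frac1\pi\int_0^\infty\frac{\min\{u,S\}^2}{(u+2)^2}\,du\ge\frac{2S-2-4\ln(1+S/2)}\pi.$$

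By (5), $\sup_\omega|F(\omega+\mathrm i)|\le C(1+S)^2e^{-2S/\pi}$.

Now $F(\omega+\mathrm i)$ is the Fourier transform of $e^x\psi(x)\mathbf 1_{x<0}$. Pair this function with $\gamma(x+a+1)$, apply Parseval's identity, and use

$$e^x\gamma(x+a+1)=e^{-a-1/2}\gamma(x+a).$$

This gives

$$\Big|\int_{-\infty}^0g(x)V(x+a)\,dx\Big|\le C(1+S)^2e^{a-2S/\pi}.$$

The integral over $x\ge0$ is at most $e^{-S^2/2}\le Ce^{-2S/\pi}$ in absolute value. ∎

*Proof of the lower bound in Theorem 4.* Take any rule with worst-case error $b$. Fix designs $i\ne j$ and a position $r\le m$. Let

$$R=\begin{cases}\delta_{ij}\sqrt{n/w_{ij}},&r<m,\\[2pt] \delta'_{ij}\sqrt{n/w_{ij}},&r=m.\end{cases}$$

Place $r-1$ of the other designs at means $-L,-2L,\dots$ and the rest at $L,2L,\dots$. Starting from $\mu_i=\mu_j=0$, move $\theta$ along the gradient of $u_{ij}$, so that $u_{ij}(\theta)=x$.

The probability that the first parent is $i$ has the form $(\varphi_L*\gamma)(x)$ with $0\le\varphi_L\le1$. For fixed $|x|\ge R$, the instance belongs to $\Theta$ once $L$ is large. Passing to a weak-* limit of $\varphi_L$ as $L\to\infty$ gives $h=\varphi*\gamma$ with $0\le\varphi\le1$ and

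$$|h(x)-p_r|\le b\ \ (x\ge R),\qquad |h(x)-p_{r+1}|\le b\ \ (x\le-R).\tag{10}$$

*Inside the top $m$.* Let $r<m$ and $S=\sqrt{\lambda_1}R+4\ln R$, and suppose that $b\le e^{-S^2/2}$. Apply Lemma 8 with $a=R$ to both $h(x)$ and $h(-x)$. Since $V$ is even,

$$p_r-p_{r+1}\le C(1+S)^2e^{R-2S/\pi}=O(R^{2-8/\pi}).$$

This is false for large $R$.

*Across the cutoff.* Let $r=m$ and $S=\sqrt{\lambda_2}R+2\ln R$, and suppose that $b\le\Phi(-S)$. Take $a=2R-S+\ln R$, which is positive for large $R$. Since $p_{m+1}=0$, relations (10) and (6) give $h(-R+t)\le\Phi(|t|-S)$ for all $t$. Consequently,

$$\int h(R-a+u)V(u)\,du\le\int\Phi(|u|-\ln R)V(u)\,du\longrightarrow0.$$

On the other hand, $\Phi(-S)\le e^{-S^2/2}$ and $(1+2/\pi)\sqrt{\lambda_2}=2$. By Lemma 8, the same integral differs from $p_m>0$ by at most

$$C(1+S)^2e^{2R+\ln R-(1+2/\pi)S}=O(R^{1-4/\pi})\longrightarrow0.$$

This is again a contradiction.

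We have shown that $\ln b\ge-\lambda R^2/2-O(R\ln R)$, with $\lambda=\lambda_1$ for $r<m$ and $\lambda=\lambda_2$ for $r=m$. Choosing the pair and position that attain the minimum in (4) completes the proof. ∎

## 4. Asymptotically Optimal Allocation

By Theorem 4, the best static allocation is the one that maximizes $z(\alpha)$.

**Theorem 9.** *Under Assumptions 1–3, the program*

$$\min_{v>0}\ \sum_{i=1}^k\frac{\sigma_i^2}{v_i}\qquad\text{s.t.}\quad v_i+v_j\le\min\{\lambda_1\delta_{ij}^2,\lambda_2\delta_{ij}'^2\},\quad i\ne j,\tag{11}$$

*has a unique solution $v^*$. If $H^*$ is its value, the unique optimal allocation is $\alpha_i^*=\sigma_i^2/(v_i^*H^*)$, and its exponent is $1/(2H^*)$.*

*Proof.* The feasible set is bounded and convex. The objective is strictly convex and diverges when a coordinate tends to zero, so there is a unique minimizer.

For any $\alpha$, the vector $v_i=2z(\alpha)\sigma_i^2/\alpha_i$ is feasible and has objective value $1/(2z(\alpha))$. Conversely, a feasible $v$ with objective value $H$ gives an allocation $\alpha_i=\sigma_i^2/(v_iH)$ with $z(\alpha)\ge1/(2H)$. These two statements identify the optimum and show that it is unique. ∎

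To compare with the instance-specific allocation of [5], take a nominal instance $\mu_1<\dots<\mu_k$. Let $\delta_{ij}$ be the nominal gap for $i,j\le m$, and let $\delta'_{ij}$ be the nominal gap for $i\le m<j$. Take all remaining constants large enough to be inactive. The constraints of (11) then reduce to

$$v_r+v_{r+1}\le\lambda_1(\mu_{r+1}-\mu_r)^2\ \ (r<m),\qquad v_i+v_j\le\lambda_2(\mu_j-\mu_i)^2\ \ (i\le m<j).\tag{12}$$

Replacing $\lambda_1$ and $\lambda_2$ by one recovers the maximization of the ranking rate (1). With the factors present, the program maximizes

$$\widetilde G(\alpha,\mu)=\min\Big\{\lambda_1\min_{r<m}G_{\tau_r\tau_{r+1}},\ \lambda_2\min_{i\in A(\mu),\,j\notin A(\mu)}G_{ij}\Big\}.$$

**Corollary 10.** *Under Assumptions 1 and 2, the following statements hold.*

1. *For every $\alpha$ and $z>0$, the optimal worst-case exponent over $\{\mu:\widetilde G(\alpha,\mu)\ge z\}$ is exactly $z$.*
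2. *We have $\lambda_2G\le\widetilde G\le\lambda_1G$.*
3. *The allocation that maximizes $G$ attains at least the fraction $16/(\pi+2)^2\approx0.605$ of $\max_\alpha\widetilde G$. This fraction cannot be increased uniformly over instances.*

*Proof.* Since $\sqrt{w_{il}}\le\sqrt{w_{ij}}+\sqrt{w_{jl}}$, we have $G_{il}\ge\min\{G_{ij},G_{jl}\}$ whenever $\mu_i<\mu_j<\mu_l$. The set in part 1 is therefore of the form (2), with $\delta_{ij}^2=2zw_{ij}/\lambda_1$ and $\delta_{ij}'^2=2zw_{ij}/\lambda_2$, and Theorem 4 applies.

The same inequality shows that every pair across the cutoff has $G_{ij}\ge G$. This gives the lower bound in part 2. The upper bound follows from $\lambda_2<\lambda_1$.

Part 2 yields the fraction $\lambda_2/\lambda_1=16/(\pi+2)^2$ in part 3. For sharpness, take $k=3$ and $m=2$, and let $\mu_3\to\infty$. At the maximizer of $G$ we have $G_{23}=G$, since otherwise budget could be moved away from design 3. Thus $\widetilde G=\lambda_2\max_\alpha G$ at that allocation. Meanwhile, design 3 needs a vanishing share of the budget, so $\max_\alpha\widetilde G/\max_\alpha G\to\lambda_1$. ∎

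## 5. Role of the Assumptions

The ranking rule does not use the separation constants, whereas Algorithm 1 does. A standard change of measure shows that some such knowledge is needed for any gain at the cutoff.

**Proposition 11.** *Under Assumptions 1 and 2, fix $\alpha$ and a sequence of rules whose error tends to zero at every instance with distinct means. Then, for $\mu_1<\dots<\mu_k$,*

$$\limsup_{n\to\infty}-\frac1n\ln b_n(\mu)\le\min_{j>m}G_{mj}(\alpha,\mu).$$

*Proof.* Let $j$ attain the minimum, and project $\theta$ onto the hyperplane $u_{mj}=0$. This raises the mean of design $m$ by less than $(2G_{mj}\sigma_m^2/\alpha_m)^{1/2}$, which is less than $\mu_l-\mu_m$ for every $l>m$.

Moving slightly past the hyperplane therefore gives an instance $\theta'$ in which $j$ has rank $m$. Moreover, $|\theta'-\theta|=\sqrt{2nG'}$ with $G'$ arbitrarily close to $G_{mj}$.

Under $\theta'$, the first parent is $j$ with probability tending to $p_m$. By (6), under $\theta$ this event has probability at least $\Phi(-\sqrt{2nG'}-O(1))$, although its target probability is zero. ∎

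The condition $m\ge2$ is also essential. For $m=1$, relation (10) gives $h(R)\ge1-b$ and $h(-R)\le b$. Then (6) forces $b\ge\Phi(-R)$, so the ranking rule already has the optimal exponent.

## 6. Numerical Example

Let $k=3$, $m=2$, $\mu=(1,2,3)$, and $\sigma_i=1$. In (12), the two adjacent constraints bind, so $v_1=\lambda_1-v_2$ and $v_3=\lambda_2-v_2$. The first-order condition $v_2^{-2}=v_1^{-2}+v_3^{-2}$ gives $v_2\approx0.713$. Table 1 evaluates the formulas; its entries are not simulation estimates.

**Table 1: Error exponents under three allocations.**

| Allocation | $(\alpha_1,\alpha_2,\alpha_3)$ | False ranking rate $G$ | Reproduction rate $\widetilde G$ |
|---|---|---|---|
| Equal | (0.333, 0.333, 0.333) | 0.0833 | 0.1244 |
| Optimal for ranking | (0.293, 0.414, 0.293) | 0.0858 | 0.1281 |
| Optimal for reproduction | (0.175, 0.431, 0.394) | 0.0623 | 0.1537 |

The new allocation moves replications from the best design toward the cutoff. It is worse for ranking, but its reproduction exponent is about $1.79$ times the best false ranking rate.

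## 7. Conclusion

For normal designs with known variances and known separation, rank-based reproduction from the top $m\ge2$ designs has a strictly larger optimal worst-case error exponent than ranking by sample means. The gain is $\pi^2/4$ inside the top $m$ and $4\pi^2/(\pi+2)^2$ across the cutoff. These constants determine the optimal static allocation.

The results are asymptotic, and the corrections in Algorithm 1 come from an existence argument. We do not claim an efficient implementation or an improvement at small budgets. Computing the corrections, allowing sequential allocation, and treating unknown variances or nonnormal outputs remain open.
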